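# Easier to Be Normal: A Short Proof of the Gaussian Treatment Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a treatment effect must be estimated from black-box nuisance estimates with errors $\epsilon_1$ and $\epsilon_2$. Jin, Mackey and Syrgkanis (2025) showed that, in the partially linear model with Gaussian treatment noise, no estimator beats the rate $\epsilon_1\epsilon_2+n^{-1/2}$ of double machine learning by more than a factor $\ell^3$, where $\ell=\log n/\log(1/\epsilon_1)$. We give a short, self-contained proof of this theorem. The hard instances are explicit: they are built from finitely many random signs and analyzed by differentiating $\tanh$ once. The proof needs no moment matching, approximation theory, Hermite expansions or truncation, and one construction yields both terms of the rate. It also covers every quantile level, removes the rate condition on $\epsilon_1\epsilon_2$, and improves $\ell^3$ to $\ell(1+\log\ell)$.

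## 1 Introduction

Estimating a causal effect usually begins with fitting regressions that are of no interest in themselves. When these nuisance functions are fitted by machine learning, little may be known about the fits beyond their accuracy. The structure-agnostic framework of Balakrishnan et al. (2023) asks how well the effect can be estimated from that information alone.

A basic test case is the partially linear model (Robinson, 1988), in which covariates $X$, a scalar treatment $T$ and a scalar outcome $Y$ satisfy

$$
Y=\theta_0T+f_0(X)+\xi,\qquad T=g_0(X)+\eta,\qquad \mathbb E[\xi\mid X,T]=\mathbb E[\eta\mid X]=0. \tag{1}
$$

Let $\hat g$ and $\hat q$ estimate $g_0$ and $q_0(X)=\mathbb E[Y\mid X]$ with $L^2$ errors $\epsilon_1$ and $\epsilon_2$. If the variance $\sigma^2$ of $\eta$ is known, double machine learning (DML; Chernozhukov et al., 2018) can estimate $\theta_0$ by averaging $\sigma^{-2}(Y-\hat q(X))(T-\hat g(X))$ over $n$ observations. Its error is $O(\epsilon_1\epsilon_2+n^{-1/2})$.

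Mackey et al. (2018) found moment functions of higher-order orthogonality for non-Gaussian $\eta$ and showed that none exist for Gaussian $\eta$. Jin, Mackey and Syrgkanis (2025, Theorem 3.2), henceforth JMS, extended this obstruction to all estimators and named it the *Gaussian treatment barrier*. Their proof bounds a polynomial approximation error and converts it, through the Hahn–Banach and Riesz theorems, into two priors with matching bivariate moments. It then expands the mixture densities in Hermite polynomials, bounds a $\chi^2$-divergence separately on a good and a bad event, and applies the constrained risk inequality of Cai and Low (2011). A second construction gives the $n^{-1/2}$ term.

We know of no other proof. Later lower bounds concern general linear functionals (Jin and Syrgkanis, 2025) or learners described by approximation and stochastic error budgets (Gu et al., 2026; Hu and Simchi-Levi, 2026).

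Our contributions are the following.

- We prove the barrier (Theorem 3.1) from one explicit construction. Its core is Lemma B.1: a small random shift of a Gaussian can be chosen so that the *shifted Gaussian* is estimated almost without bias by a bounded function of the hidden variable behind the shift.
- The construction gives a finite-sample bound with numerical constants (Theorem 3.2), and from it a smaller logarithmic loss.

The other results of JMS, on binary and non-Gaussian treatments, are not considered here.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. Total variation distance is $\mathrm{TV}$, and Kullback–Leibler divergence is $\mathrm{KL}$. We set $L_k=k\sum_{j=1}^k1/j$, so that $L_0=0$ and $1\le L_k\le k(1+\log k)$ for $k\ge1$.

## 2 Uncertainty sets and minimax error

Fix constants $\sigma,C_\theta,C_g,C_q>0$ and an atomless covariate law $P_X$ on $\mathcal X\subseteq\mathbb R^K$, such as the uniform law on $[0,1]^K$. The estimator may know all of them.

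**Definition 2.1 (Gaussian treatment model).** The class $\mathcal P$ consists of the laws of $(X,T,Y)$ that satisfy (1) with

$$
X\sim P_X,\qquad \eta\mid X\sim\mathcal N(0,\sigma^2),\qquad |\theta_0|\le C_\theta,\qquad |g_0|\le C_g,\qquad |q_0|\le C_q,
$$

and for which $\xi\mid X,T$ is sub-Gaussian with variance proxy $1+4C_q^2$.

The conditions on $X$ and $\xi$ shrink the class, so our lower bounds remain true without them.

**Definition 2.2 (Uncertainty set).** Given $\hat h=(\hat g,\hat q)$, $\epsilon=(\epsilon_1,\epsilon_2)$ and $s\in[1,\infty]$, let

$$
\mathcal P_{s,\epsilon}(\hat h)=\big\{P\in\mathcal P:\ \|g_0-\hat g\|_{L^s(P_X)}\le\epsilon_1,\ \|q_0-\hat q\|_{L^s(P_X)}\le\epsilon_2\big\}.
$$

**Definition 2.3 (Minimax quantile error).** For $\mathcal P'\subseteq\mathcal P$, let

$$
\mathfrak M_{n,1-\gamma}(\mathcal P')=\inf_{\hat\theta}\sup_{P\in\mathcal P'}\mathcal Q_{P,1-\gamma}\big(|\hat\theta-\theta_0(P)|\big),
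$$

where $\mathcal Q_{P,1-\gamma}$ is a $(1-\gamma)$-quantile under $n$ i.i.d. observations from $P$.

## 3 Lower bounds for Gaussian treatment

In both theorems below, $s\in[1,\infty]$ and $\gamma\in(0,1)$ are arbitrary, and $\hat h$ is any pair of measurable functions with $|\hat g|\le C_g$ and $|\hat q|\le C_q$. Since $|q_0-\hat q|\le2C_q$ on all of $\mathcal P$, we take $0\le\epsilon_2\le2C_q$ throughout.

### 3.1 The barrier

Our target is the following statement, whose proof is in Appendix C.

**Theorem 3.1 (Gaussian treatment barrier).** *There are $n_0$ and $\epsilon_*\in(0,1)$, depending only on $\sigma,C_\theta,C_g,C_q$, such that for all $n\ge n_0$ and $\epsilon_1>0$,*

$$
\mathfrak M_{n,1-\gamma}\big(\mathcal P_{s,\epsilon}(\hat h)\big)\ \ge\ \frac{(1-\gamma)^2}{170}\left(\sigma^{-2}\epsilon_1\epsilon_2\Big(\frac{\log(1/\epsilon_1)}{\log n}\Big)^3+\sigma^{-1}n^{-1/2}\right). \tag{2}
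$$

*If $1/n\le\epsilon_1\le\epsilon_*$, then with $\ell=\log n/\log(1/\epsilon_1)$ we also have*

$$
\mathfrak M_{n,1-\gamma}\big(\mathcal P_{s,\epsilon}(\hat h)\big)\ \ge\ \frac{(1-\gamma)^2}{160}\cdot\frac{\sigma^{-2}\epsilon_1\epsilon_2}{\ell\,(1+\log\ell)}. \tag{3}
$$

Inequality (2) is the bound of JMS, who state it for $\gamma\in(1/2,1)$ and $\epsilon_1\epsilon_2=o(\log^{-1/2}n)$.

**Remark 3.1 (Reading the original statement).** The class printed in JMS imposes $|Y|\le C_q$. This has to be read as $|q_0|\le C_q$. Indeed, a bounded $Y$ makes $\theta_0T+f_0(X)$ bounded, which for Gaussian $T$ forces $\theta_0=0$, and the hard instances of JMS themselves have unbounded $Y$ and bounded $q_0$.

Their proof also takes $n$ large and $\epsilon_1,\epsilon_2=o(1)$, which implies our conditions $n\ge n_0$ and $\epsilon_2\le2C_q$. Neither condition can simply be dropped. The minimax error never exceeds $C_\theta$, and for $(\epsilon_1,\epsilon_2)=(n^{-1/2},n^{1/4})$ the error of DML is $O(n^{-1/2})$.

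### 3.2 A finite-sample bound

Theorem 3.1 follows by choosing $k$ in the next result, which is proved in Appendix B. The choice $k=0$ gives the parametric term, and $k=\lfloor\ell\rfloor$ gives the product term.

**Theorem 3.2 (Finite-sample barrier).** *Let $n\ge1$ and $0<\epsilon_1\le2\min\{\sigma,C_g\}$. For every integer $k\ge0$,*

$$
\mathfrak M_{n,1-\gamma}\big(\mathcal P_{s,\epsilon}(\hat h)\big)\ge\frac{(1-\gamma)^2}{10}\,\Delta,
\qquad
\Delta=\min\left\{C_\theta,\ \frac{\epsilon_1\epsilon_2}{16\sigma^2L_k},\ \frac{(2\sigma/\epsilon_1)^{2k}}{\sigma\sqrt n}\right\},
$$

*where the middle entry is omitted when $k=0$.*

To see the idea, take $\sigma=1$ and $\hat g=\hat q=0$. Attach a hidden random label $S$ to each cell of a very fine partition of $\mathcal X$, and put $g_0=u(S)$ and $f_0=-\theta v(S)$. With $\mu(T)=\mathbb E[v(S)\mid T]$, the regression function splits as

$$
\theta T-\theta v(S)=\theta\big(T-\mu(T)\big)+\theta\big(\mu(T)-v(S)\big).
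$$

The second term is bounded and has mean zero given $T$. We realize it as the mean of a two-valued variable. To an observer who does not see $S$, that variable is exactly a fair coin, whatever $\theta$ is. Only the first term carries information about $\theta$, so it suffices to make $\mu(T)$ very close to $T$.

This is where Gaussianity enters. We can choose $S$ to be a vector of signs that, given $T$, are i.i.d. with mean $\tanh(bT)$. Products of these signs are unbiased for powers of $\tanh(bT)$, and the Taylor series of $\operatorname{artanh}$ then recovers $T$.

**Remark 3.2 (Sources of the ingredients).** The law of our signs is the Curie–Weiss model. Decoupling it with a Gaussian variable is the classical Hubbard–Stratonovich device; see Ellis and Newman (1978) and Liggett et al. (2007). Estimating powers of a mean by products is also classical (Halmos, 1946). Independent random nuisance values at different locations are standard in lower bounds (Wang et al., 2008; Robins et al., 2009; Shen et al., 2020). That Gaussian latent structure can conceal a regression slope goes back at least to Reiersøl (1950).

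From JMS we keep the order $k\approx\ell$, the step of moving $\hat h$ away from the boundary, and the use of an outcome component whose law is affine in its mean. To our knowledge, the splitting above and its combination with Curie–Weiss signs are new.

## 4 Conclusion and future directions

The Gaussian treatment barrier reduces to one question: can a bounded function of a hidden label be nearly unbiased for the treatment that the label shifts? For Gaussian noise the answer is yes, by an explicit formula. The other steps do not rely on the form of the treatment noise, so an analogue of Lemma B.1 for another noise law would give a lower bound for that law. This may help decide whether the cumulant-based estimators of JMS are optimal. We have not tried to optimize the logarithmic factor in (3).

## Appendix A: Preliminaries

We use only the following textbook facts.

1. If two joint laws have the same first marginal, their KL divergence is the mean KL divergence of the conditional laws. Applying a measurable map cannot increase KL. Also $\mathrm{KL}(\mathcal N(x,1)\,\|\,\mathcal N(y,1))=(x-y)^2/2$.
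2. Pinsker's inequality gives $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt{n\,\mathrm{KL}(P\|Q)/2}$.
3. Hoeffding's lemma: if $|B|\le c$, then $\mathbb Ee^{t(B-\mathbb EB)}\le e^{c^2t^2/2}$ for all $t$. That is, $B-\mathbb EB$ is sub-Gaussian with variance proxy $c^2$.
4. For every $m$, an atomless probability space has a partition into $m$ sets of mass $1/m$.

## Appendix B: Proof of Theorem 3.2 (Finite-sample barrier)

We begin with the hidden label.

**Lemma B.1 (Nearly unbiased recovery of a shifted Gaussian).** *Let $0<a\le1$ and let $k\ge0$ be an integer. There are a random element $S$ of a finite set and real functions $u,v$ on that set with*

$$
|u|\le a,\qquad |u|+|v|\le 4L_k/a, \tag{4}
$$

*and with the following property. If $W=u(S)+G$, where $G\sim\mathcal N(0,1)$ is independent of $S$, then $\mu(w)=\mathbb E[v(S)\mid W=w]$ satisfies*

$$
\|W-\mu(W)\|_2\le a^{2k}. \tag{5}
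$$

*Proof.* For $k=0$ take $u=v=0$. For $k\ge1$ put $d=2k+1$ and $b=a/d$. For $z\in\{-1,1\}^{2k}$ define

$$
u(z)=b\sum_{i=1}^{2k}z_i,\qquad v(z)=\frac1b\sum_{j=1}^k\frac{z_1z_2\cdots z_{2j-1}}{2j-1},\qquad \mathbb P(S=z)\propto e^{u(z)^2/2}.
$$

Then $|u|\le a\le L_k/a$, and $|v|\le3L_k/a$ because $d\le3k$. This proves (4).

The joint density of $(S,W)$ at $(z,w)$ is proportional to

$$
e^{u(z)^2/2}\,e^{-(w-u(z))^2/2}=e^{-w^2/2}\prod_{i=1}^{2k}e^{bwz_i}.
$$

So, given $W=w$, the coordinates of $S$ are independent with mean $\tau=\tanh(bw)$. Hence

$$
\mu(w)=\frac1b\sum_{j=1}^k\frac{\tau^{2j-1}}{2j-1},\qquad
\mu'(w)=(1-\tau^2)\sum_{j=1}^k\tau^{2j-2}=1-\tau^{2k}.
$$

Since $\mu(0)=0$ and $|\tau|\le b|w|$, integration gives

$$
|w-\mu(w)|\le \frac{b^{2k}|w|^{d}}{d}=a^{2k}\Big(\frac{|w|}{d}\Big)^{d}.
$$

Thus (5) holds provided $\|W\|_{2d}\le d$. By the AM–GM inequality, $\mathbb EG^{2d}=1\cdot3\cdots(2d-1)\le d^d$. Therefore $\|W\|_{2d}\le1+\sqrt d\le d$, as $d\ge3$. $\square$

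**The construction.** Apply Lemma B.1 with $a=\epsilon_1/(2\sigma)$. For $\theta\in[0,\Delta]$, inequality (4) and the definition of $\Delta$ give

$$
\sigma|u|\le\epsilon_1/2,\qquad \sigma\theta\,(|u|+|v|)\le\epsilon_2/2. \tag{6}
$$

To leave room for perturbations, set $\tilde g=\big(1-\frac{\epsilon_1}{2C_g}\big)\hat g$ and $\tilde q=\big(1-\frac{\epsilon_2}{2C_q}\big)\hat q$. Then

$$
|\tilde g-\hat g|\le\tfrac{\epsilon_1}2,\qquad|\tilde g|\le C_g-\tfrac{\epsilon_1}2,\qquad|\tilde q-\hat q|\le\tfrac{\epsilon_2}2,\qquad|\tilde q|\le C_q-\tfrac{\epsilon_2}2. \tag{7}
$$

Given $X\sim P_X$ and a label $z$, generate an observation in three steps.

1. Draw a fresh $G\sim\mathcal N(0,1)$ and put $W=u(z)+G$.
2. Draw $B\in\{-\epsilon_2,\epsilon_2\}$ with mean $\sigma\theta\,(\mu(W)-v(z))$ conditionally on $(X,z,W)$. This number lies in $[-\epsilon_2,\epsilon_2]$ by (6) and $|\mu|\le\max|v|$.
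3. Draw a fresh $G'\sim\mathcal N(0,1)$ and put

$$
T=\tilde g(X)+\sigma W,\qquad Y=\tilde q(X)+\sigma\theta\,\big(W-\mu(W)\big)+B+G'. \tag{8}
$$

Write $P_{\theta,\lambda}$ for the law of $(X,T,Y)$ when $z=\lambda(X)$ for a measurable function $\lambda$. Write $Q_\theta$ for its law when $z=S$ is drawn independently of $X$. The next two lemmas show that the laws $P_{\theta,\lambda}$ lie in the uncertainty set and that $Q_\theta$ barely depends on $\theta$.

**Lemma B.2 (Feasibility).** *For every $\theta\in[0,\Delta]$ and every $\lambda$, the law $P_{\theta,\lambda}$ belongs to $\mathcal P_{s,\epsilon}(\hat h)$ and has treatment effect $\theta$.*

*Proof.* Write $z=\lambda(X)$. The treatment satisfies (1) with $\eta=\sigma G$. The pair $(X,T)$ generates the same $\sigma$-field as $(X,W)$, so

$$
\mathbb E[Y\mid X,T]=\tilde q(X)+\sigma\theta\,\big(W-v(z)\big)=\theta T+\big[\tilde q(X)-\theta\tilde g(X)-\sigma\theta\,v(z)\big].
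$$

The bracket depends on $X$ alone. Thus (1) holds with $\theta_0=\theta\in[0,C_\theta]$ and

$$
g_0(X)=\tilde g(X)+\sigma u(z),\qquad q_0(X)=\tilde q(X)+\sigma\theta\,\big(u(z)-v(z)\big).
$$

By (6) and (7), the bounds $|g_0|\le C_g$, $|q_0|\le C_q$, $|g_0-\hat g|\le\epsilon_1$ and $|q_0-\hat q|\le\epsilon_2$ hold pointwise. Finally, $\xi=B-\mathbb E[B\mid X,T]+G'$ is conditionally sub-Gaussian with variance proxy $1+\epsilon_2^2\le1+4C_q^2$ by Hoeffding's lemma. $\square$

**Lemma B.3 (Indistinguishability).** *For every $\theta\in[0,\Delta]$, we have $\mathrm{TV}(Q_\theta^{\otimes n},Q_0^{\otimes n})\le\frac12\sigma\theta\,a^{2k}\sqrt n$.*

*Proof.* When $z=S$ is independent of $X$, the definition of $\mu$ gives

$$
\mathbb E[B\mid X,W]=\sigma\theta\,\big(\mu(W)-\mathbb E[v(S)\mid W]\big)=0.
$$

So $B$ is uniform on $\{-\epsilon_2,\epsilon_2\}$ and independent of $(X,W)$. In particular, the law of $(X,W,B)$ does not depend on $\theta$. Given this triple, (8) makes $Y$ a unit-variance Gaussian, and $\theta$ shifts its mean by $\sigma\theta(W-\mu(W))$. Since $(X,T,Y)$ is a fixed function of $(X,W,B,Y)$, Fact 1 and (5) give

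$$
\mathrm{KL}(Q_\theta\|Q_0)\le\tfrac12\sigma^2\theta^2\,\|W-\mu(W)\|_2^2\le\tfrac12\sigma^2\theta^2a^{4k}.
$$

Pinsker's inequality finishes the proof. $\square$

**Completing the proof.** We may assume $\Delta>0$. Fix an estimator $\hat\theta$ and put

$$
\alpha=1-\gamma,\qquad N=\lceil4/\alpha\rceil\le5/\alpha,\qquad\delta=\frac{\alpha\Delta}{2N}\ge\frac{\alpha^2\Delta}{10}.
$$

The events $\{|\hat\theta-2j\delta|<\delta\}$, $j\in[N]$, are disjoint. Hence for some $\theta=2j\delta\le\alpha\Delta$, the event $E=\{|\hat\theta-\theta|<\delta\}$ has $Q_0^{\otimes n}(E)\le\alpha/4$. The definition of $\Delta$ gives $\sigma\Delta\,a^{2k}\sqrt n\le1$, so by Lemma B.3,

$$
Q_\theta^{\otimes n}(E)\le\alpha/4+\alpha/2=3\alpha/4.
$$

Now partition $\mathcal X$ into $m>2n^2/\alpha$ cells of equal mass. Let $\lambda$ be constant on each cell, with values that are independent copies of $S$. Draw $\lambda$, and then draw a sample from $P_{\theta,\lambda}^{\otimes n}$.

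The covariates have law $P_X^{\otimes n}$, as they do under $Q_\theta^{\otimes n}$, and they are independent of $\lambda$. Given covariates in distinct cells, the labels $\lambda(X_1),\dots,\lambda(X_n)$ are independent copies of $S$. The sample then has the same conditional law as under $Q_\theta^{\otimes n}$. Some two covariates share a cell with probability at most $n^2/(2m)<\alpha/4$. Therefore

$$
\mathbb E_\lambda\,P_{\theta,\lambda}^{\otimes n}(E)<Q_\theta^{\otimes n}(E)+\alpha/4\le\alpha.
$$

It follows that $P_{\theta,\lambda}^{\otimes n}(|\hat\theta-\theta|<\delta)<\alpha$ for some $\lambda$. Under that law, every $\alpha$-quantile of $|\hat\theta-\theta|$ is at least $\delta\ge\alpha^2\Delta/10$. By Lemma B.2, the law lies in $\mathcal P_{s,\epsilon}(\hat h)$ and has treatment effect $\theta$. This proves Theorem 3.2. $\square$

## Appendix C: Proof of Theorem 3.1 (Gaussian treatment barrier)

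Set

$$
\epsilon_*=\min\Big\{e^{-1},\ \sigma^2,\ 2C_g,\ \frac{8\sigma^2\min\{C_\theta,\sigma^{-1}\}}{C_q}\Big\},\qquad
n_0=\max\Big\{e^{2/\epsilon_*},\ \frac1{(\sigma C_\theta)^{2}},\ \frac{4C_q^2}{\sigma^2}\Big\}.
$$

Since $\epsilon_*\le\sqrt{\epsilon_*}\le\sigma$, Theorem 3.2 applies whenever $\epsilon_1\le\epsilon_*$. Let $n\ge n_0$ and write

$$
M=\frac{\mathfrak M_{n,1-\gamma}(\mathcal P_{s,\epsilon}(\hat h))}{(1-\gamma)^2},\qquad
D=\frac{\epsilon_1\epsilon_2}{\sigma^{2}}\Big(\frac{\log(1/\epsilon_1)}{\log n}\Big)^3.
$$

The quantity $M$ is nondecreasing in $\epsilon_1$. Theorem 3.2 with $k=0$ and radius $\min\{\epsilon_1,\epsilon_*\}$ therefore gives

$$
10M\ge\sigma^{-1}n^{-1/2}. \tag{9}
$$

We show that $160M\ge D$. Adding this to (9) gives (2).

*The main range, $1/n\le\epsilon_1\le\epsilon_*$.* Here $\ell\ge1$. Take $k=\lfloor\ell\rfloor\ge\ell/2$. Since $\epsilon_1\le\sigma^2$,

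$$
(2\sigma/\epsilon_1)^{2k}\ge\epsilon_1^{-k}\ge\epsilon_1^{-\ell/2}=\sqrt n.
$$

So the third entry of $\Delta$ is at least $\sigma^{-1}$. The middle entry is at most $\min\{C_\theta,\sigma^{-1}\}$ by the choice of $\epsilon_*$, so it is the minimum. As $L_k\le\ell(1+\log\ell)\le\ell^2$, we obtain (3) and

$$
160M\ge\sigma^{-2}\epsilon_1\epsilon_2\,\ell^{-2}\ge D. \tag{10}
$$

*The range $\epsilon_1<1/n$.* The function $x\log^3(1/x)$ increases on $(0,e^{-3}]$, which contains $1/n$. Hence $D\le2C_q/(\sigma^2n)\le\sigma^{-1}n^{-1/2}$, and (9) suffices.

*The range $\epsilon_1>\epsilon_*$.* For all $x>0$ we have $x\log^3(1/x)\le27e^{-3}<2$. Applying (10) at the radius $\epsilon_*\ge1/n$, where $\ell\le\log n$, gives

$$
160M\ge\frac{\epsilon_*\epsilon_2}{\sigma^2\log^2n}\ge\frac{2\epsilon_2}{\sigma^2\log^3n}\ge D.
$$

This proves Theorem 3.1. $\square$
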